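# Oscillation of the stochastic value function on Sierpinski carpets with large length factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalised Sierpinski carpet in $\mathbf R^d$, $d\ge2$, is determined by a generator $G\subset[0,1]^d$ and a length factor $L$. We prove that, for every $G$ and all but finitely many $L$, three classical limits fail to exist for the Brownian motion on the carpet. They are the zero-noise limit of the stochastic value function (away from the minima of the final cost), Varadhan's limit at every pair of distinct points, and Weyl's limit. We also construct carpets with arbitrarily large spectral gaps. The standard carpet, for which $L=3$, is not covered.

## Introduction

Let $P_t$ be the heat semigroup of a flat torus, let $u_0$ be continuous, and set
$$u^\epsilon(t,x)=-\epsilon\log\big(P_{\delta|t|}\,e^{-u_0/\epsilon}\big)(x),\qquad t\le0, \tag{1}$$
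with $\delta=\epsilon$. This function solves $\partial_tu+\epsilon\Delta u-|\nabla u|^2=0$ and is the value function of a stochastic control problem. As $\epsilon\to0$ it converges to the deterministic value function $\min_y\{u_0(y)+\operatorname{dist}(x,y)^2/4|t|\}$; see Fleming [11]. The corresponding statement for the heat kernel is Varadhan's formula [25].

Bessi [9] extended the control representation to compact $RCD(K,\infty)$ spaces, and Gigli, Tamanini and Trevisan [14] proved the convergence in that setting. The discussion in [9] starts, however, from the Brownian motions on fractals, where no curvature bound is available. We ask whether the zero-noise limit exists there.

On a generalised Sierpinski carpet $S$, Barlow and Bass ([2], [4]) constructed a Brownian motion whose kernel satisfies, for $0<t\le1$,
$$c_1t^{-\alpha/\beta}e^{-c_2(|x-y|^\beta/t)^{1/(\beta-1)}}\le p_t(x,y)\le c_3t^{-\alpha/\beta}e^{-c_4(|x-y|^\beta/t)^{1/(\beta-1)}}. \tag{2}$$
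Here $\alpha$ is the Hausdorff dimension and $\beta>2$ is the walk dimension. Formula (1) still defines a value function: the controls are the laws on path space, and their running cost is $\epsilon$ times the relative entropy. By (2), $u^\epsilon$ tends to $u_0$ if $\delta/\epsilon^{\beta-1}\to0$, and to $\min u_0$ if this ratio tends to infinity. Thus we let $\delta$ be any function of $\epsilon$ such that
$$c^{-1}\le\delta(\epsilon)/\epsilon^{\beta-1}\le c\qquad\text{for some }c\ge1. \tag{3}$$

On the Sierpinski gasket the short time limits oscillate. This was shown by Kumagai [21] for the heat kernel and by Ben Arous and Kumagai [8] for large deviations. Weyl's limit also fails on the gasket and on many other finitely ramified sets ([13], [6]). These proofs depend on the fact that cells meet in finitely many points, which is false for carpets.

For carpets, Hambly [15] and Kajino [18] proved that $t^{\alpha/\beta}\operatorname{tr}P_t$ is asymptotic to a periodic function of $\log t$; see [7] for numerical work on the spectrum. Kajino [17] proved that $t^{\alpha/\beta}p_t(x,x)$ oscillates at almost every $x$. This does not decide the behaviour of the trace, nor that of the kernel off the diagonal. As far as we know, neither Weyl's nor Varadhan's limit had been shown to fail on any generalised Sierpinski carpet.

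A generator $G$ is a union of cubes of side $1/L_0$, and it defines a carpet for each multiple $L$ of $L_0$ (see section 1). We attach to it the number $A(G)$ given by
$$\frac1{A(G)}=\inf\Big\{\frac1{|G|}\int_G|\nabla V|^2\ :\ V\in C^\infty(\mathbf R^d),\ V|_{\{z_1=0\}}=0,\ V|_{\{z_1=1\}}=1\Big\}.$$
We shall see that $A(G)>1$, and that it can be arbitrarily large. Let $0=\lambda_1<\lambda_2\le\dots$ be the eigenvalues of $-\Delta$ on $S$, and let $\mathcal N(\lambda)=\#\{k:\lambda_k\le\lambda\}$.

**Theorem 1.** *Let $G\subset[0,1]^d$, $d\ge2$, be a generator and let $1<B<A(G)$. There is $L_*$ such that the following holds on every carpet with generator $G$ and length factor $L\ge L_*$.*

*1) Let $\delta$ satisfy (3), let $u_0\in C(S)$ and let $u_0(x)>\min u_0$. Then there is a non-empty open interval of times $t<0$ at none of which $u^\epsilon(t,x)$ converges as $\epsilon\to0$.*

*2) For all $x\ne y$ in $S$,*
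$$\limsup_{t\to0}\big[-t^{\frac1{\beta-1}}\log p_t(x,y)\big]\ \ge\ B\,\liminf_{t\to0}\big[-t^{\frac1{\beta-1}}\log p_t(x,y)\big].$$

*3) The counting function satisfies*
$$\limsup_{\lambda\to\infty}\lambda^{-\alpha/\beta}\mathcal N(\lambda)\ \ge\ \frac{B^{d/2}}{|G|}\,\liminf_{\lambda\to\infty}\lambda^{-\alpha/\beta}\mathcal N(\lambda).$$

The upper and lower limits above are positive and finite by (2). By point 1) and Varadhan's lemma, the Brownian motion slowed down by $\delta(\epsilon)$ satisfies no large deviation principle with speed $1/\epsilon$ in $C([0,\infty),S)$, whatever its starting point. By point 3) and Karamata's Tauberian theorem, the periodic function of [15] and [18] is not constant on these carpets.

For suitable generators the spectrum has gaps, as it does on the gasket; see [24] for the consequences of this property.

**Theorem 2.** *For every $d\ge2$ and $B>1$ there is a generator such that, for all sufficiently large $L$,*
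$$\lambda_{N^j+1}\ge B\,\lambda_{N^j}\qquad\forall j\ge1,$$
*where $N=|G|L^d$.*

The idea of the proof is that, between the scales $L^{-j}$ and $L^{-j+1}$, the carpet looks like a periodic medium. In each such window the process is close to a Euclidean Brownian motion. From one window to the next the diffusivity changes by a factor which stays away from $1$, and this staircase cannot be a power of the scale.

The difficulty is that the period cell is the carpet itself, so the constants in (2) depend on $L$. The main step is proposition 2.3, which gives Poincaré inequalities on the cell with constants independent of $L$, in every dimension. The argument needs $L$ large, and it leaves open the standard carpet and the Menger sponge.

Several tools are borrowed. Harmonic coordinates come from homogenisation ([16]). Gluing potentials and flows by reflection is due to Barlow and Bass [3], and recursions for Poincaré constants to Kusuoka and Zhou [22]. An analytic approach to Poincaré inequalities on all carpets is developed in [26]. We use the exponential weights of Agmon [1] and Davies [10], and Moser's logarithmic test function [23]. The generator of theorem 2 imitates the traps which open gaps in periodic domains ([20]).

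Section 1 fixes the notation and section 2 proves the uniform estimates. In section 3 we compare the carpet with Euclidean space, and in section 4 we find the decay rate of the resolvent. Points 1) and 2) are proved in section 5; point 3) and theorem 2 in section 6.

## §1. Preliminaries and notation

Let $I=[0,1]^d$ and let $L_0\ge3$ be an integer. A *generator* is a set $G\subsetneq I$ which is a union of closed cubes of the grid $L_0^{-1}\mathbf Z^d$ and satisfies the following conditions.

- (G1) $G$ is invariant under the isometries of $I$.
- (G2) The interior of $G$ is connected.
- (G3) At each point of $G$ the tangent cone, which is a union of orthants, has connected interior.
- (G4) $G$ contains $[0,1]\times\{0\}^{d-1}$.

These are the conditions of [5], with non-diagonality written in a form which does not mention the grid.

Let $L=ML_0$ with $M\ge3$ an integer. Then $G$ consists of $N=|G|L^d=L^\alpha$ cubes $\phi_i(I)$ of side $1/L$, where the $\phi_i$ are homotheties of ratio $1/L$. We set $G_0=I$, $G_{j+1}=\bigcup_i\phi_i(G_j)$ and $S=\bigcap_jG_j$. We call $m$ the uniform self-similar probability measure on $S$.

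We use the following facts from [4] and [5]; see also theorem 2.4 and the proof of corollary 2.10 in [19].

- There is a regular, strongly local, conservative Dirichlet form $\mathcal E$ on $L^2(m)$, invariant under the isometries of $I$. Let $\mathcal C$ be the set of continuous functions in its domain. A continuous $f$ belongs to $\mathcal C$ if and only if all the $f\circ\phi_i$ do, and then
$$\mathcal E(f)=\rho\sum_i\mathcal E(f\circ\phi_i). \tag{1.1}$$
Here $\mathcal E(f)=\mathcal E(f,f)$ and $\tau:=N\rho=L^\beta$. The form is unique up to a constant factor.
- The semigroup $P_t=e^{t\Delta}$ has a continuous kernel satisfying (2). Hence the spectrum is discrete, $\lambda_2>0$, the eigenfunctions are continuous, and $P_tf\to f$ uniformly for $f\in C(S)$. Bounded functions which are $\mathcal E$-harmonic in an open set have a continuous version there.
- The length distance $\operatorname{dist}$ of $S$ is comparable to the Euclidean one.

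We denote by $\Gamma(f,g)$ the energy measure, of total mass $\mathcal E(f,g)$, and we put $\Gamma(f)=\Gamma(f,f)$. It satisfies the Leibniz and chain rules ([12]). Since $\int g\,d\Gamma(f)=\mathcal E(f,fg)-\frac12\mathcal E(f^2,g)$, it inherits the self-similarity (1.1). The norm of $L^2(\mu)$ is written $\|\cdot\|_\mu$.

**Constants.** $C_d$ depends only on $d$, and $C$ only on $G$ and $L_0$. In particular, neither depends on $L$. Constants called $C'$ may depend on $L$.

**Dilations.** For $j\ge1$ let $S_j=L^jS$ and $\Omega_j=L^jG_j$. The set $\Omega_j$ is a union of $N^j$ unit cubes $Q=n+I$, and $S_j$ is the union of the corresponding cells $n+S$. We write $f_Q=f(n+\cdot)$.

Let $\mathcal C_j$ be the set of $f\in C(S_j)$ with all $f_Q\in\mathcal C$, and let $\mathcal E_j(f)=\sum_Q\mathcal E(f_Q)$. The measures $m_j$ and $\Gamma_j(f)$ are defined by summing over the cells in the same way. By (1.1), $\mathcal E_j$ has eigenvalues $\tau^{-j}\lambda_k$ and heat kernel
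$$p^j_t(L^jx,L^jy)=N^{-j}p_{t/\tau^j}(x,y). \tag{1.2}$$
This kernel satisfies (2) for $t\le\tau^j$, with the same constants.

Let $\operatorname{dist}_j$ be the length distance of $\Omega_j$. By the theorems of Ascoli and Dini,
$$L^{-j}\operatorname{dist}_j(L^jx,L^jy)\nearrow\operatorname{dist}(x,y)\quad\text{uniformly on }S\times S. \tag{1.3}$$
The set $\Omega_j$ is also a union of cubes of the grid $M\mathbf Z^d$, which we call *blocks*. Two cubes of a grid are *adjacent* if they share a $(d-1)$-dimensional face.

**Lemma 1.1.** *Two blocks of $\Omega_j$ which contain a point $z$ are joined by a chain of adjacent blocks of $\Omega_j$, all containing $z$.*

**Proof.** Removing faces of codimension two does not disconnect a connected open set. Thus it suffices to prove that $G_j$ satisfies (G3), which we do by induction.

We have $G_{j+1}=G_j\cap L^{-j}(G+\mathbf Z^d)$. Given $z\in G_{j+1}$, let $J$ be the set of indices $a$ with $L^jz_a\in\mathbf Z$. The cone of $G_j$ at $z$ has the form $K'\times\mathbf R^{J^c}$. By (G1), that of $L^{-j}(G+\mathbf Z^d)$ has the form $\mathbf R^J\times K''$. The interior of $K'$ is connected by induction, and that of $K''$ by (G3). The cone of $G_{j+1}$ is $K'\times K''$. ∎

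Lastly, let $e$ be a function on $G$ with constant value $e_i$ on $\phi_i(I)$. We denote by $e_E$ its mean on a set $E$, and we put
$$\mathcal D(e)=L^{2-d}\sum(e_i-e_{i'})^2,$$
the sum being over adjacent pairs. Let $E\subset G$ be a box made of these cubes, with longest side $\ell$, and let $E'\subset E$. The Poincaré inequality for a product of paths gives
$$\int_E(e-e_E)^2\le\ell^2\mathcal D(e),\qquad (e_{E'}-e_E)^2\le\frac{\ell^2}{|E'|}\mathcal D(e). \tag{1.4}$$
We apply this to the unions of two adjacent cubes of side $1/L_0$. By (G2), we get a constant $\Pi$, independent of $L$, such that
$$\int_G(e-e_G)^2\le\Pi\,\mathcal D(e). \tag{1.5}$$

## §2. Estimates which do not depend on the length factor

Let $\sigma_a$ be the reflection $x_a\mapsto1-x_a$. Let $\mathcal A$ be the set of $\varphi\in\mathcal C$ which equal $0$ on $\{x_1=0\}$ and $1$ on $\{x_1=1\}$.

**Lemma 2.1.** *The energy has a minimiser $\psi_1$ in $\mathcal A$, with $0\le\psi_1\le1$ and $\mathcal E(\psi_1)>0$. It is invariant under the isometries of $I$ which preserve $x_1$, and $\psi_1\circ\sigma_1=1-\psi_1$.*

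**Proof.** By truncating and averaging, we find a minimising sequence $\varphi_k$ with values in $[0,1]$ and with the stated symmetries. All the $\varphi_k$ have mean $1/2$. By the parallelogram law and $\lambda_2>0$, they converge in the form norm to some $\psi_1$. We have
$$\mathcal E(\psi_1,h)=0\quad\text{if }h\in\mathcal C\text{ vanishes on }\{x_1=0\}\cup\{x_1=1\}. \tag{2.1}$$

It remains to prove that $\psi_1\in\mathcal A$. The functions $n+x\mapsto n_1+\varphi_k(x)$ belong to $\mathcal C_1$, and they converge in the form norm to $\Psi_1(n+x)=n_1+\psi_1(x)$.

Note that $[0,3]^d\subset\Omega_1$. Let $f\in\mathcal C_1$ be supported in $O=S_1\cap\big((0,3)\times[0,3)^{d-1}\big)$, and let $h=\sum_Qf_Q$. Then $h-h\circ\sigma_1$ vanishes on both faces. By symmetry and (2.1),
$$\mathcal E_1(\Psi_1,f)=\mathcal E(\psi_1,h)=\tfrac12\mathcal E(\psi_1,h-h\circ\sigma_1)=0 .$$
Thus $\Psi_1$ is continuous in $O$. Since $O$ contains the cell $(1,0,\dots,0)+S$, the function $\psi_1$ is continuous, and $\psi_1(1,y)=1+\psi_1(0,y)$. As $0\le\psi_1\le1$, this gives $\psi_1\in\mathcal A$. In particular $\psi_1$ is not constant, so its energy is positive. ∎

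Our theorems are not affected if $\mathcal E$ is multiplied by a constant. From now on we assume that $\mathcal E(\psi_1)=1$.

We define $\psi_a$ by exchanging $x_1$ and $x_a$, and we set $\psi=(\psi_1,\dots,\psi_d):S\to I$. The reflection $\sigma_a$ changes $\psi_a$ into $1-\psi_a$ and fixes the other components. Hence
$$\mathcal E(\psi_a,\psi_b)=\delta_{ab}. \tag{2.2}$$
By the symmetries, the formula $\Psi(n+x)=n+\psi(x)$ defines a map $\Psi:S_j\to\Omega_j$ with components in $\mathcal C_j$. It sends each cell into its own cube, and each face into the corresponding face.

For $f\in\mathcal C$ we consider the following means:
$$\bar f=\int f\,dm,\qquad \langle f\rangle=\int f\,d\Gamma(\psi_1),$$
$$\nu_a^+f=\mathcal E(\psi_a,f\psi_a),\qquad \nu_a^-f=-\mathcal E\big(\psi_a,f(1-\psi_a)\big).$$
All of them equal $1$ when $f=1$, and
$$\nu_a^+f-\nu_a^-f=\mathcal E(\psi_a,f). \tag{2.3}$$

**Lemma 2.2.** *1) If $f\in\mathcal C_j$ and the cube $Q'$ follows $Q$ in the direction $a$, then $\nu_a^+f_Q=\nu_a^-f_{Q'}$.*

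*2) For $f\in\mathcal C$ and all $a$, we have $|\nu_a^\pm f-\langle f\rangle|\le4\,\mathcal E(f)^{1/2}$.*

**Proof.** By (2.1), $\nu_a^+f$ depends only on the values of $f$ on $\{x_a=1\}$, and $\nu^-_af$ only on those on $\{x_a=0\}$. By symmetry, $\nu_a^-(f\circ\sigma_a)=\nu_a^+f$. This proves 1).

By the Leibniz rule, $\nu_1^+f-\langle f\rangle=\int\psi_1\,d\Gamma(\psi_1,f)$. This is at most $\mathcal E(f)^{1/2}$ in absolute value, and so is (2.3). It remains to show that $|\nu_1^+f-\nu_a^+f|\le2\mathcal E(f)^{1/2}$ for $a\neq1$.

Let $T$ exchange $x_1$ and $x_a$. We set $g=f-f\circ T$ and $g'=g\,1_{\{x_1\ge x_a\}}$. Since $g$ vanishes on $\{x_1=x_a\}$, we have $g'\in\mathcal C$ and $\mathcal E(g')\le\mathcal E(g)$. Indeed, if $g$ vanishes near this set, the claim follows from regularity and locality. In general we replace $g$ by $g-(-s)\vee(g\wedge s)$ and let $s\to0$.

Now $g'=g$ on $\{x_1=1\}$ and $g'=0$ on $\{x_1=0\}$. By (2.3),
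$$|\nu_1^+f-\nu_a^+f|=|\nu_1^+g|=|\mathcal E(\psi_1,g')|\le2\,\mathcal E(f)^{1/2}.\qquad∎$$

**Proposition 2.3.** *For all $f\in\mathcal C$ and all $a$,*
$$\|f-\bar f\|_m+\|f-\bar f\|_{\Gamma(\psi_a)}+|\nu_a^\pm f-\bar f|\le C\,\mathcal E(f)^{1/2}. \tag{2.4}$$
*Moreover, for any $\Pi$ as in (1.5),*
$$\|f-\bar f\|_m\le\tau^{-1/2}\big(C+C_dL\sqrt\Pi\big)\,\mathcal E(f)^{1/2}. \tag{2.5}$$

**Proof.** Let $K_1$ and $K_2$ be the best constants in
$$\|f-\langle f\rangle\|_{\Gamma(\psi_1)}\le K_1\mathcal E(f)^{1/2},\qquad \|f-\langle f\rangle\|_m\le K_2\,\mathcal E(f)^{1/2}.$$

**Step 1.** We compare $\psi_1$ with an arbitrary $\varphi\in\mathcal A$ such that $0\le\varphi\le1$. Taking $h=f^2(\psi_1-\varphi)$ in (2.1), we get
$$\int f^2d\Gamma(\psi_1)=\int f^2d\Gamma(\psi_1,\varphi)-2\int f(\psi_1-\varphi)\,d\Gamma(\psi_1,f).$$
By Cauchy-Schwarz,
$$\|f\|_{\Gamma(\psi_1)}\le\|f\|_{\Gamma(\varphi)}+2\,\mathcal E(f)^{1/2}. \tag{2.6}$$

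**Step 2.** We show that $K_1$ and $K_2$ are finite. Let $v=P_t(x_1)$, with $t$ so small that $|v-x_1|<1/3$. Then $0\le v\le1$, and $\Delta v$ is bounded by (2). Hence
$$\|f\|^2_{\Gamma(v)}=-\int f^2v\,\Delta v\,dm-2\int fv\,d\Gamma(v,f)\le C'\|f\|_m^2+2\|f\|_{\Gamma(v)}\mathcal E(f)^{1/2}.$$
We take for $\varphi\in\mathcal A$ a smooth function of $v$. Then (2.6) gives $\|f\|_{\Gamma(\psi_1)}\le C'(\|f\|_m+\mathcal E(f)^{1/2})$. We apply this to $f-\bar f$ and recall that $\lambda_2>0$. It follows that $\|f-\bar f\|_{\Gamma(\psi_1)}$, and hence $|\langle f\rangle-\bar f|$, are at most $C'\mathcal E(f)^{1/2}$. This proves the claim.

**Step 3.** We now take $\varphi(x)=\Psi_1(Lx)/L$. By minimality, $1\le\mathcal E(\varphi)=\tau/L^2$.

Let $f_i=f\circ\phi_i$ and $e_i=\langle f_i\rangle$, and let $c$ be the average of the $e_i$. By lemma 2.2, for adjacent cubes we have
$$|e_i-e_{i'}|\le4\mathcal E(f_i)^{1/2}+4\mathcal E(f_{i'})^{1/2}.$$
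Therefore (1.5) and (1.1) give
$$\sum_i(e_i-c)^2\le C_d\,\Pi L^2\rho^{-1}\mathcal E(f). \tag{2.7}$$
By self-similarity, $\|f-c\|^2_{\Gamma(\varphi)}=\rho L^{-2}\sum_i\|f_i-c\|^2_{\Gamma(\psi_1)}$. We write $f_i-c=(f_i-e_i)+(e_i-c)$ and use (2.6) and (2.7). We get
$$\|f-c\|_{\Gamma(\psi_1)}\le\big(K_1/L+C_d\sqrt\Pi+2\big)\mathcal E(f)^{1/2}.$$
Since $\Gamma(\psi_1)$ is a probability measure, the left hand side dominates both $\|f-\langle f\rangle\|_{\Gamma(\psi_1)}$ and $|\langle f\rangle-c|$. Thus $K_1\le K_1/L+C$. By step 2, it follows that $K_1\le C$ and $|\langle f\rangle-c|\le C\mathcal E(f)^{1/2}$.

In the same way, $\|f-c\|_m^2=N^{-1}\sum_i\|f_i-c\|^2_m$ gives
$$\|f-c\|_m\le\tau^{-1/2}\big(K_2+C_dL\sqrt\Pi\big)\mathcal E(f)^{1/2}.$$
Since $\tau\ge L^2$, we get $K_2\le K_2/L+C$, so $K_2\le C$. This proves (2.5), and also that $|\bar f-\langle f\rangle|\le C\mathcal E(f)^{1/2}$. Now (2.4) follows from lemma 2.2 and symmetry. ∎

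## §3. Comparison with Euclidean space

The next two lemmas transfer potentials and flows from Euclidean space to the carpet. In both, it is essential that the leading term has coefficient $1$.

**Lemma 3.1.** *Let $g$ be smooth near $I$, and let $g_1=\sup_I|\nabla g|$ and $g_2=\sup_I|\nabla^2g|$. Then*
$$\mathcal E(g\circ\psi)\le d\,g_1^2,\qquad \mathcal E(g\circ\psi)^{1/2}\le\|\nabla g\|_{L^2(I)}+C_d\,g_2, \tag{3.1}$$
*and, for $f\in\mathcal C$,*
$$\|f\|_{\Gamma(g\circ\psi)}\le(g_1+C_d\,g_2)\|f\|_m+Cg_1\,\mathcal E(f)^{1/2}. \tag{3.2}$$

**Proof.** By the chain rule, $\Gamma(g\circ\psi)\le g_1^2\sum_a\Gamma(\psi_a)$, which gives the first inequality.

For the second one, we subtract from $g$ the linear function with gradient $\int_I\nabla g$. We estimate the linear part by (2.2) and the remainder by the first inequality.

Finally, $\|f\|_{\Gamma(g\circ\psi)}\le|\bar f|\,\mathcal E(g\circ\psi)^{1/2}+\|f-\bar f\|_{\Gamma(g\circ\psi)}$, and we use (2.4). ∎

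For $f\in\mathcal C_j$, let $\tilde f$ be the function on $\Omega_j$ which equals $\overline{f_Q}$ on each unit cube $Q$.

**Lemma 3.2.** *Let $E\subset\Omega_j$ be a union of unit cubes, and let $X$ be a smooth vector field whose normal component vanishes on $\partial E$. Then, for $f\in\mathcal C_j$,*
$$\Big|\int_E\tilde f\operatorname{div}X\Big|\le\sum_{Q\subset E}\big(\|X\|_{L^2(Q)}+C\|\nabla X\|_{L^2(Q)}\big)\,\mathcal E(f_Q)^{1/2}.$$

**Proof.** Let $J^\pm_{Q,a}$ be the outward fluxes of $X$ through the faces of $Q$. By point 1) of lemma 2.2, the sum of all the terms $J^\pm_{Q,a}\,\nu_a^\pm f_Q$ is zero. Hence
$$-\int_E\tilde f\operatorname{div}X=\sum_Q\sum_{a,\pm}J^\pm_{Q,a}\big(\nu_a^\pm f_Q-\overline{f_Q}\big).$$
Let $\xi=\int_QX$. Then $|J^\pm_{Q,a}\mp\xi_a|\le\|\nabla X\|_{L^2(Q)}$. If we replace $J^\pm_{Q,a}$ by $\pm\xi_a$, the inner sum becomes $\mathcal E(\xi\cdot\psi,f_Q)$ by (2.3). By (2.2), this is at most $|\xi|\,\mathcal E(f_Q)^{1/2}$ in absolute value. The error is bounded by (2.4). ∎

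**Lemma 3.3.** *We have $A(G)>1$ and $\liminf_{L\to\infty}\tau/L^2\ge A(G)$.*

**Proof.** On $I$, the function $1_G$ is not independent of $z_1$; otherwise (G1) would give $G=I$. Thus $\int_G\partial_1\zeta\ne0$ for some $\zeta\in C_c^\infty((0,1)^d)$. For small $s$ of the right sign, $V=z_1+s\zeta$ satisfies $\int_G|\nabla V|^2<|G|$. Hence $A(G)>1$.

Let $V$ be any competitor in the definition of $A(G)$. The function $V(\Psi(Lx)/L)$ belongs to $\mathcal A$, so its energy is at least $1$. By (1.1) and (3.1),
$$1\le\frac{\sqrt\tau}{L}\Big[\Big(\frac1{|G|}\int_G|\nabla V|^2\Big)^{1/2}+\frac{C_d}{L}\sup_I|\nabla^2V|\Big].$$
We let $L\to\infty$ and take the infimum over $V$. ∎

## §4. The decay of the resolvent

For $r>0$ we define
$$\eta=\eta(r)=r+(rM)^{-1/2},\qquad R_{j,r}(x,y)=\int_{\tau^{-j}}^\infty e^{-r^2\tau^jt}p_t(x,y)\,dt .$$
The number $\eta$ is small when the length $1/r$ is much larger than a unit cube and much smaller than a block.

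**Proposition 4.1.** *There are $\eta_0,C_0>0$, independent of $L$, such that if $\eta\le\eta_0$ then*
$$\big|L^{-j}\log R_{j,r}(x,y)+r\operatorname{dist}(x,y)\big|\le C_0\,\eta\,r\operatorname{dist}(x,y)+o(1)$$
*as $j\to\infty$, uniformly in $x,y\in S$.*

We work on $S_j$, with $j$ large. In this section $C'$ may depend on $L$ and $r$, but not on $j$, $x$ or $y$. We set $s=(M/r)^{1/2}$, so that
$$s/M\le\eta,\qquad 1/s\le r\eta\le\eta.$$

We fix $x\in S_j$ and define
$$U(y)=\int_0^\infty e^{-r^2t}p^j_{t+1}(x,y)\,dt .$$
This is a positive function in $\mathcal C_j$, and
$$\mathcal E_j(U,f)+r^2\int Uf\,dm_j=\int p_1^j(x,\cdot)f\,dm_j\qquad\forall f\in\mathcal C_j. \tag{4.1}$$

Let $|y-y'|\le Cs$. If $T$ is a large constant, depending on $c_2/c_4$ and $\beta$, then (2) gives $p_1^j(w,y)\le C'p^j_T(w,y')$ for all $w$. By the semigroup property, $U(y)\le C'U(y')$. Together with the lower bound in (2), this gives
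$$|\log U(y)-\log U(y')|\le C',\qquad \log U(x)\ge-C'. \tag{4.2}$$

**Lemma 4.2.** *If $\eta_0$ is small, then $-\log U(y)\ge(1-C\eta)\,r\operatorname{dist}_j(x,y)-C'$.*

**Proof.** **Step 1.** We smooth the distance. Let $\theta:\mathbf R\to\mathbf R$ be continuous, equal to $kM$ on $[kM-s,kM+s]$ for each $k\in\mathbf Z$, and affine in between. Let $\Theta(z)=(\theta(z_1),\dots,\theta(z_d))$.

The map $\Theta$ is $(1+C\eta)$-Lipschitz, and it sends the $s$-neighbourhood of each block into that block. Blocks are convex, so $\operatorname{dist}_j(x,\Theta(\cdot))$ is well defined and $(1+C\eta)$-Lipschitz on each of these neighbourhoods. Mollifying it at radius $s/2$, we get a smooth $g$ such that, on $\Omega_j$,
$$|\nabla g|\le1+C\eta,\qquad|\nabla^2g|\le C/s,\qquad|g-\operatorname{dist}_j(x,\cdot)|\le Cs .$$

**Step 2.** Let $W=g\circ\Psi$. We sum the squares of (3.2) over the cells and use $r\le\eta$. We get, for all $f\in\mathcal C_j$,
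$$\|f\|_{\Gamma_j(W)}\le(1+C\eta)\|f\|_{m_j}+C\mathcal E_j(f)^{1/2}\le\frac{1+C_1\eta}r\big(\mathcal E_j(f)+r^2\|f\|^2_{m_j}\big)^{1/2},$$
with $C_1$ independent of $L$.

Let $k=(1-C_1\eta)r$ and $f=Ue^{kW}$. Testing (4.1) with $Ue^{2kW}$, we obtain
$$\mathcal E_j(f)+r^2\|f\|^2_{m_j}-k^2\|f\|^2_{\Gamma_j(W)}=\int p^j_1(x,\cdot)e^{kW}f\,dm_j .$$
By the choice of $k$, the left hand side is at least $\|f\|_{m_j}^2/C'$. The right hand side is at most $C'\|f\|_{m_j}$. Indeed, $W\le C'(1+|x-\cdot|)$, the volume of balls grows polynomially, and $p^j_1(x,\cdot)$ decays faster than any exponential.

Thus $\|f\|_{m_j}\le C'$. We restrict the integral to a cell containing $y$ and use (4.2). ∎

**Lemma 4.3.** *If $\eta_0$ is small, then $-\log U(y)\le(1+C\eta)\,r\operatorname{dist}_j(x,y)+C'$.*

**Proof.** **Step 1.** Let $v=\log U$ and $\chi\in\mathcal C_j$. Testing (4.1) with $\chi^2/U$, we get
$$\|\chi\|^2_{\Gamma_j(v)}\le2\int\chi\,d\Gamma_j(\chi,v)+r^2\|\chi\|_{m_j}^2 .$$
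Hence
$$\|\chi\|_{\Gamma_j(v)}\le r\|\chi\|_{m_j}+2\,\mathcal E_j(\chi)^{1/2}. \tag{4.3}$$

**Step 2.** We fix $0\le\zeta\in C_c^\infty((-\frac12,\frac12)^d)$ with $\int\zeta^2=1$, and we put $\zeta_z=s^{-d/2}\zeta((\cdot-z)/s)$. Let
$$\Omega'=\{z:\ z+[-s,s]^d\subset\Omega_j\},\qquad V(z)=\int\zeta_z^2\,\tilde v .$$
We claim that
$$|\nabla V|\le(1+C\eta)r\quad\text{on }\Omega'. \tag{4.4}$$

Below, sums run over the unit cubes which meet the support of $\zeta_z$; there are at most $Cs^d$ of them. Let $a_Q=\inf_Q\zeta_z$, so that $\sum a_Q^2\le1$. We apply lemma 3.2 to $X=\zeta_z^2\,\xi$, with $\xi$ a unit vector, and get
$$|\nabla V(z)|\le\sum\big(a_Q^2+Cs^{-d-1}\big)\mathcal E(v_Q)^{1/2}. \tag{4.5}$$

For $\chi=\zeta_z\circ\Psi$ we have $\|\chi\|_{m_j}\le1+C/s$, and $\mathcal E_j(\chi)^{1/2}\le C/s$ by (3.1). Thus (4.3) gives
$$\sum a_Q^2\,\mathcal E(v_Q)\le(1+C\eta)r^2 .$$
Next we use (4.3) with $\zeta_z$ replaced by a cutoff function which equals $1$ on $z+[-s,s]^d$ and vanishes outside $z+[-2s,2s]^d$. This gives $\sum\mathcal E(v_Q)\le Cs^dr^2$. Now (4.4) follows from (4.5) and Cauchy-Schwarz.

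**Step 3.** We join $x$ and $y$, approximately, inside $\Omega'$. Consider a shortest path from $x$ to $y$ in $\Omega_j$, of length $\ell=\operatorname{dist}_j(x,y)$. It meets at most $C(1+\ell/M)$ blocks.

By taking successively the last exit from a block, we find points $z_0=x,\dots,z_n=y$ and distinct blocks $B_i\ni z_{i-1},z_i$ with $\sum|z_i-z_{i-1}|\le\ell$. For a block $E$, let $\pi_E$ be the nearest point projection on the concentric cube of side $M-2s$. The segment $[\pi_{B_i}z_{i-1},\pi_{B_i}z_i]$ lies in $\Omega'$ and has length at most $|z_i-z_{i-1}|$.

If $E$ and $E'$ are adjacent blocks containing $z$, the segment $[\pi_Ez,\pi_{E'}z]$ lies in $\Omega'$ and has length $2s$. By lemma 1.1, at most $2^d$ such segments join $\pi_{B_i}z_i$ to $\pi_{B_{i+1}}z_i$.

We have thus found a path in $\Omega'$ of length at most $\ell+Csn\le(1+C\eta)\ell+Cs$. By (4.2), the values of $V$ at its ends differ from $v(x)$ and $v(y)$ by at most $C'$. The lemma follows from (4.4) and $v(x)\ge-C'$. ∎

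**End of the proof of proposition 4.1.** Let $x,y\in S$, and define $U$ with pole $L^jx$. By (1.2), $U(L^jy)=e^{r^2}\rho^jR_{j,r}(x,y)$. We divide the inequalities of the last two lemmas by $L^j$ and use (1.3). ∎

## §5. The heat kernel and the value function

We set
$$r_-=\frac{\log L}L,\qquad r_+=\frac1{\log L},\qquad q=\frac{r_+}{r_-}=\frac L{\log^2L},\qquad\kappa=C_0\max_{[r_-,r_+]}\eta .$$
As $L\to\infty$ we have $\kappa\to0$. Thus, for $L$ large, proposition 4.1 applies to every $r\in[r_-,r_+]$.

We fix $A'$ with $B<A'<A(G)$. By lemma 3.3, for $L$ large,
$$\tau\ge A'L^2,\qquad\text{that is,}\qquad\beta\ge\beta_*:=2+\frac{\log A'}{\log L}. \tag{5.1}$$

**Proof of point 2) of theorem 1.** Let $a$ and $b$ be the lower and the upper limit. We have
$$\min_{t>0}\big(\Lambda t+a\,t^{-1/(\beta-1)}\big)=c_\beta\,a^{1-1/\beta}\Lambda^{1/\beta},$$
and the minimum is attained at a time of order $\Lambda^{-1+1/\beta}$. For $\Lambda=r^2\tau^j$, this time tends to zero and is much larger than $\tau^{-j}$. By Laplace's method, all the limit points of $-\Lambda^{-1/\beta}\log R_{j,r}(x,y)$ lie between $c_\beta a^{1-1/\beta}$ and $c_\beta b^{1-1/\beta}$.

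Since $\Lambda^{1/\beta}=r^{2/\beta}L^j$, proposition 4.1 gives
$$c_\beta a^{1-1/\beta}\le(1+\kappa)\,r_-^{1-2/\beta}\operatorname{dist}(x,y),\qquad c_\beta b^{1-1/\beta}\ge(1-\kappa)\,r_+^{1-2/\beta}\operatorname{dist}(x,y).$$
Using (5.1) and $\beta/(\beta-1)\le2$, we deduce that
$$\frac ba\ge\Big(\frac{1-\kappa}{1+\kappa}\Big)^2q^{\frac{\beta-2}{\beta-1}}\ge\Big(\frac{1-\kappa}{1+\kappa}\Big)^2q^{\frac{\beta_*-2}{\beta_*-1}} .$$
The right hand side does not depend on $x$ and $y$, and it tends to $A'>B$. ∎

**Proof of point 1) of theorem 1.** Let $\xi_0=(1+\kappa)/(1-\kappa)$. We take $L$ so large that
$$\xi_0<2,\qquad\xi_0^4<A',\qquad q\ge2\sqrt L .$$
Let $h_\epsilon(t)=u^\epsilon(-t,x)$; these functions are uniformly bounded. Suppose by contradiction that $h_\epsilon(t)\to h(t)$ for all $t$ in a dense set $Z\subset(0,\infty)$.

**Step 1.** We assert that, if $\epsilon_j\to0$, $t_j\to0$ and $l_j\to l>0$, then
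$$-\epsilon_j\log\int_{t_j}^\infty e^{-(l_jt+h_{\epsilon_j}(t))/\epsilon_j}dt\ \longrightarrow\ H(l):=\inf_{t\in Z}\big(lt+h(t)\big). \tag{5.2}$$

By Jensen's inequality, $P_se^{-u_0/\epsilon}\ge e^{-P_su_0/\epsilon}$. Moreover $P_su_0\to u_0$ uniformly as $s\to0$. Hence, for each $T$,
$$h_\epsilon(t')\le h_\epsilon(t)+o(1)\quad\text{uniformly for }0\le t\le t'\le T .$$
Restricting the integral to a short interval to the right of a point of $Z$, we see that the upper limit in (5.2) is at most $H(l)$.

For the lower limit, we take $T\in Z$ so large that the integral over $(T,\infty)$ is negligible. We divide $[0,T]$ into finitely many short intervals with right endpoints in $Z$. On each of them, $h_\epsilon$ is bounded below, up to $o(1)$, by the value of $h$ at the right endpoint. This proves (5.2).

**Step 2.** Let $\omega(k)=\min_y\{u_0(y)+k\operatorname{dist}(x,y)\}$. Since $u_0(x)>\min u_0$, there is $k_0>0$ such that the minimum is not attained at $x$ when $k\le k_0$. Hence $\omega$ is strictly increasing on $[0,k_0]$.

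Given $\theta>0$, let $\epsilon_j=\theta L^{-j}$ and $\delta_j=\delta(\epsilon_j)$. By (3), along a subsequence we have $\epsilon_j\delta_j\tau^j\to D_\theta\in(0,\infty)$. For $n\in\{0,1\}$ and $r\in[r_-,r_+]$,
$$\int R_{j+n,r}(x,y)\,e^{-u_0(y)/\epsilon_j}dm(y)=\delta_j\int_{t_j}^\infty e^{-(l_jt+h_{\epsilon_j}(t))/\epsilon_j}dt,$$
where $t_j=\tau^{-j-n}/\delta_j\to0$ and $l_j=r^2\tau^{j+n}\epsilon_j\delta_j\to r^2\tau^nD_\theta$.

We apply proposition 4.1 and Laplace's method on the left, and (5.2) on the right. With $k=\theta L^nr$, we get
$$\omega\big((1-\kappa)k\big)\le H(ak^2)\le\omega\big((1+\kappa)k\big)\qquad\forall k\in J, \tag{5.3}$$
where
$$J=\theta L^n[r_-,r_+],\qquad a=\frac{D_\theta}{\theta^2}\Big(\frac\tau{L^2}\Big)^n .$$

**Step 3.** Let (5.3) hold for $(a,J)$ and for $(a',J')$. Suppose that $J\cap J'$ contains an interval $[k,2k]$ with $2k\le k_0$. We assert that $a'\le\xi_0^2a$.

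If not, there is $\xi\in(\xi_0,2)$ with $a\xi^2\le a'$. Since $H$ is non-decreasing,
$$\omega\big((1-\kappa)\xi k\big)\le H(a\xi^2k^2)\le H(a'k^2)\le\omega\big((1+\kappa)k\big).$$
This contradicts the strict monotonicity of $\omega$, because $(1-\kappa)\xi>1+\kappa$.

Now we choose $\theta\le k_0/L$. We use step 2 with the parameters $(\theta,0)$, $(\theta\sqrt L,0)$ and $(\theta,1)$, taking the same subsequence for the first and the third. This gives three pairs $(a_i,J_i)$.

Since $q\ge2\sqrt L$, consecutive intervals overlap as required. Therefore
$$\frac\tau{L^2}=\frac{a_3}{a_1}\le\xi_0^4<A',$$
contradicting (5.1). ∎

## §6. The eigenvalues

Let $v_d$ be $(2\pi)^{-d}$ times the volume of the unit ball. For $kM\ge1$, the Euclidean Laplacian on a block has
$$v_d(kM)^d\big(1+O(1/kM)\big) \tag{6.1}$$
eigenvalues not exceeding $k^2$, with either Dirichlet or Neumann conditions.

**Lemma 6.1.** *If $\eta(r)$ is smaller than a constant independent of $L$, then for all $j\ge1$*
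$$\big|\mathcal N(r^2\tau^j)-v_dr^dN^j\big|\le C\eta\,r^dN^j .$$

**Proof.** We must count the eigenvalues of $\mathcal E_j$ which do not exceed $r^2$. The number of blocks is $N^j/M^d$.

For the upper bound, let $f\in\mathcal C_j$. Suppose that, on each block, $\tilde f$ is orthogonal to the Neumann eigenfunctions with eigenvalue at most $k^2$. On a block $E$, let $F$ be a partial sum of the cosine series of $\tilde f$, and let $X=\nabla\Delta^{-1}F$. Then
$$\|X\|_{L^2(E)}\le k^{-1}\|F\|_{L^2(E)},\qquad\|\nabla X\|_{L^2(E)}=\|F\|_{L^2(E)} .$$
By lemma 3.2,
$$\|F\|^2_{L^2(E)}\le(k^{-1}+C)^2\sum_{Q\subset E}\mathcal E(f_Q).$$
We let $F$ tend to $\tilde f$, sum over the blocks and use (2.4). We get
$$\|f\|_{m_j}\le(k^{-1}+C)\,\mathcal E_j(f)^{1/2}.$$
The factor is smaller than $1/r$ for some $k=r(1+O(r))$. The min-max principle and (6.1) give the upper bound.

For the lower bound, let $g$ be a combination of Dirichlet eigenfunctions of a block $E$, with eigenvalues at most $k^2\le1$. Let $f=g\circ\Psi$ on the cells of $E$, and $f=0$ elsewhere. Then $f\in\mathcal C_j$.

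By the Sobolev embedding on unit cubes and Parseval's identity,
$$\sum_{Q\subset E}\sup_Q|\nabla^lg|^2\le C_d\,k^{2l}\|g\|^2_{L^2(E)},\qquad l=1,2 .$$
Together with (3.1), this gives
$$\mathcal E_j(f)^{1/2}\le(k+C_dk^2)\|g\|_{L^2(E)},\qquad\|f\|_{m_j}\ge(1-C_dk)\|g\|_{L^2(E)} .$$
Functions coming from different blocks are orthogonal both in $L^2(m_j)$ and for $\mathcal E_j$. We choose $k=r(1-O(r))$ and use the min-max principle and (6.1) again. ∎

**End of the proof of theorem 1.** Since $\tau^{\alpha/\beta}=N$, lemma 6.1 shows that, at $\lambda=r^2\tau^j$,
$$\lambda^{-\alpha/\beta}\mathcal N(\lambda)=v_d\,r^{d-2\alpha/\beta}\big(1+O(\eta)\big).$$
We take $r=r_+$ and $r=r_-$. By (5.1), the ratio of the upper and the lower limit is at least $(1-C\kappa)\,q^{d-2\alpha/\beta_*}$. Since $\alpha=d+\log|G|/\log L$, this tends to $A'^{d/2}/|G|$ as $L\to\infty$. Point 3) follows. ∎

**Proof of theorem 2.** **Step 1.** Let $0\neq f\in\mathcal C$ vanish on $S\cap\partial I$, and let $\mu=\mathcal E(f)/\|f\|_m^2$.

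Placing a copy of $f$ on each cell of $S_j$, we see that $\lambda_{N^j}\le\tau^j\mu$. Considering the functions with mean zero on each cell, we see that $\lambda_{N^j+1}\ge\tau^j\lambda_2$. Thus it suffices to make $\lambda_2/\mu$ large.

**Step 2.** We define the generator. Let $0<b<w\le1/8$ be rational. Let $G$ be the union of the following sets:

- the frame $F=I\setminus(w,1-w)^d$;
- the room $H=[2w,1-2w]^d$;
- the tube $T=[0,3w]\times[\frac{1-b}2,\frac{1+b}2]^{d-1}$ and its images under the isometries of $I$.

Conditions (G1)-(G4) hold. We also consider the cubes
$$F'=[0,w]\times[\tfrac{1-w}2,\tfrac{1+w}2]^{d-1}\subset F,\qquad H'=F'+(2w,0,\dots,0)\subset H .$$
We choose $L_0$ so that all these sets are unions of grid cubes.

We estimate $\Pi$. We apply (1.4) to the boxes $F'$, $T$, $H'$ and to their intersections, which have volume $wb^{d-1}$. We get
$$(e_{F'}-e_T)^2+(e_T-e_{H'})^2\le C_d\,w\,b^{1-d}\mathcal D(e).$$
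The frame is a union of $2d$ overlapping boxes which do not depend on $b$. Hence (1.4) also gives
$$\int_F(e-e_{F'})^2+\int_H(e-e_H)^2+(e_{H'}-e_H)^2+\int_T(e-e_T)^2\le C(d,w)\,\mathcal D(e).$$
The same holds for the other tubes. Since $|F|\le2dw$ and $|T|=3wb^{d-1}$, we get
$$\int_G(e-e_H)^2\le\big(C(d,w)+C_d\,w^2b^{1-d}\big)\mathcal D(e).$$
Given $w$, we fix $b$ so small that (1.5) holds with $\Pi\le C_dw^2b^{1-d}$. By (2.5), for $L$ large,
$$\lambda_2\ge\frac{\tau}{L^2}\,\frac{b^{d-1}}{C_d\,w^2}. \tag{6.2}$$

**Step 3.** Let $g$ be smooth, with $g=0$ outside $(w,1-w)^d$, $g=1$ on $H$ and $|\nabla g|\le C_d/w$. Let $f(x)=g(\Psi(Lx)/L)$. Then $f$ vanishes on $S\cap\partial I$, and $\|f\|^2_m\ge|H|/|G|\ge2^{-d}$.

Only the $2d\,wb^{d-1}L^d$ cubes between the frame and the room contribute to the energy of $f$. By (1.1), (3.1) and $\rho L^d=\tau/|G|\le2^d\tau$, we get
$$\mu\le C_d\,\frac\tau{L^2}\,\frac{b^{d-1}}w .$$
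Together with (6.2), this gives $\lambda_2/\mu\ge1/(C_dw)$, which exceeds $B$ if $w$ is small. ∎

For the same generator, the competitor $V=(1-g)z_1+g/2$ shows that $1/A(G)\le C_d(w+b^{d-1}/w)$. Thus $A(G)$, and with it the oscillations in theorem 1, can be arbitrarily large.
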